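# Minimax Rates for Playing Structured Symmetric Games Without Observing Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly plays a symmetric zero-sum game against an informed opponent. It sees the opponent's moves but never a payoff. The copycat strategy of Feldman, Kalai and Tennenholtz loses $O(n\sqrt T)$ over $T$ rounds with $n$ actions, a guarantee that is vacuous until $T$ is of order $n^2$. We determine the minimax loss when the game has structure. It is $\Theta(\min\{T,\sqrt{Tn\log n}\})$ for preference games, $\Theta(\sqrt{nrT})$ for games of rank $r$ once $T\ge nr(\log_r n)^2$, and $\Theta(T^{1-1/(2k)})$ for Lipschitz games on $[0,1]^k$ with $k\ge2$. In the two finite settings, a single optimistic strategy attains these rates with the horizon replaced by the variation of the opponent's play. The lower bounds come from an opponent who leads the learner through a long sequence of hidden three-action games.

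## 1. Introduction

A newcomer to a competition can often see what its rival does without being able to tell who is doing better. Feldman, Kalai and Tennenholtz (2010) showed that in a symmetric zero-sum game this is enough to break even in the long run. Their copycat strategy loses $O(n\sqrt T)$ against any opponent, even one who knows the payoffs. Ablin and Cohen (2025) extended the guarantee to Markov games and stated a matching lower bound for unrestricted payoffs.

Large games in machine learning are seldom unrestricted. Preference games arise by averaging the transitive preferences of many individuals. Games between trained agents are often modeled by low-rank matrices, and games with continuous actions have regular payoffs. The results above leave two questions open. How much does a learner without payoff feedback have to lose in such games? And must its loss grow with time when the opponent's play hardly changes?

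Lower bounds from online learning do not answer the first question, because the learner's own actions decide which payoff entries matter. Consider games of the form $A(j,i)=s_j-s_i$. Predicting their entries online costs regret of order $\sqrt{nT}$. Yet a learner that repeats the opponent's previous action loses at most $1$ in total, since its losses telescope.

**Contributions.** We answer both questions. The table gives the minimax loss up to constant factors, which depend on $k$ in the last row and are universal otherwise.

| Class of games | Copycat guarantee | Minimax loss | Range |
|---|---|---|---|
| Preference games | $n\sqrt T$ | $\min\{T,\sqrt{Tn\log n}\}$ | all $T$ |
| Rank at most $r$ | $n\sqrt T$ | $\sqrt{nrT}$ | $T\ge nr(\log_r n)^2$ |
| Lipschitz on $[0,1]^k$, $k\ge 2$ | $T^{1-1/(2k+2)}$, on a grid | $T^{1-1/(2k)}$ | all $T$ |

One strategy, Optimistic Copycat, attains the first two rates without knowing the class or the rank. Its loss depends only on the variation $M\le T$ of the opponent's observed play, and this dependence is also optimal. We further prove a dichotomy for games whose rules are known but whose action labels are not. The loss is at most $1$ if payoffs are differences of scores, and otherwise it is $\Omega(\sqrt{nT})$ for large $T$.

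**Organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the algorithm and Section 5 the lower bounds. Section 6 treats continuous actions and known rules, and Section 7 concludes. All proofs are in the appendix.

## 2. Related Work

**Play without payoff feedback.** Ablin and Cohen (2025) recast the copycat problem as online linear optimization over payoff matrices, using the link with approachability (Blackwell, 1956; Abernethy et al., 2011). Upper bounds for structured classes in terms of $T$ alone can be derived from that reduction and standard online learners, such as those of Hazan et al. (2012). Our main additions are the lower bounds for these classes and the replacement of $T$ by the variation.

Proposition 1 of Ablin and Cohen states a lower bound on the expected absolute payoff, of order $n\sqrt T$ for unrestricted matrix games. We therefore do not claim that order as new, although the case $r=n$ of our result proves it independently, together with a linear lower bound for $T\le n^2$.

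Ge et al. (2024) show that in multiplayer symmetric games, copying loses an amount linear in a variation budget, and that this is optimal in their model. We obtain a square-root dependence for two players, with variation measured on the observed play. One can also play a calibrated forecast of the opponent's action. The forecaster of Fishelson et al. (2025) adapts to unknown geometry, but its guarantee needs a horizon exponential in $1/\epsilon^2$ to reach accuracy $\epsilon$.

**Repeated games with incomplete information.** Our model is a worst-case version of that of Aumann and Maschler (1995). Gains of order $\sqrt T$ from releasing information gradually go back to Zamir (1972); see also Sandomirskiy (2018). Domansky (2007) uses a simple random walk of beliefs. Our three-action game belongs to this tradition. The new step is to force the learner through as many such games as the class has degrees of freedom.

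**Optimistic online learning.** Bounds in terms of the errors of a forecast were developed by Chiang et al. (2012) and Rakhlin and Sridharan (2013). Our potential has the second-order form used by Cesa-Bianchi et al. (2007) and Koolen and van Erven (2015). Choosing a move that keeps such a potential from growing is the method of defensive forecasting (Vovk et al., 2005).

## 3. Preliminary

**Problem Setup.** A *game* is a matrix $A\in[-1,1]^{n\times n}$ with $A=-A^\top$, where $A(j,i)$ is the amount that action $j$ wins against action $i$. Throughout, $n\ge3$. In round $t$ the learner chooses $x_t$ in the simplex $\Delta_n$ as a function of $y_1,\dots,y_{t-1}$, and then observes the opponent's move $y_t\in\Delta_n$. It observes nothing else. Its loss is
$$\mathrm{Loss}_T(A)=\sum_{t=1}^T y_t^\top A x_t .$$

In the classical model the moves $y_t$ are *pure*, that is, point masses on the actions played. Our lower bounds use only pure moves. Our upper bounds also cover an opponent whose mixed strategy is visible.

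The upper bounds hold for every sequence, so they bound the expected loss against adaptive opponents when the learner samples its action from $x_t$. The lower bounds also apply to learners with private random state: against a fixed sequence, take $x_t$ to be the marginal law of the learner's action.

**Minimax Loss.** The *variation* of a sequence is $1+\frac12\sum_{t=2}^T\|y_t-y_{t-1}\|_1$. It is at most $T$, and for pure moves it counts the runs of identical actions.

**Definition 3.1.** For a class $\mathcal A$ of games, let
$$V(\mathcal A,T)=\inf_{\text{learner}}\ \sup_{A\in\mathcal A}\ \sup_{\text{pure } y_1,\dots,y_T}\mathrm{Loss}_T(A).$$
For an integer $M\ge1$, define $V^{\rm var}(\mathcal A,M)$ in the same way, with the last supremum taken over all sequences in $\Delta_n$, of any finite length, whose variation is at most $M$.

Clearly $V(\mathcal A,M)\le V^{\rm var}(\mathcal A,M)$. The loss is linear in $A$, so neither quantity changes when $\mathcal A$ is replaced by its closed convex hull.

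**Classes of Games.** For $2\le r\le n$, let $\mathcal L_{n,r}$ be the class of games of rank at most $r$. Thus $\mathcal L_{n,n}$ contains every game.

Let $\mathcal R_n$ be the class of *ranking games* $A(j,i)=\operatorname{sgn}(\pi(j)-\pi(i))$, where $\pi$ is a permutation. A game is *strongly transitive* if the actions can be ordered so that $A(j,i)\ge0$ for $j\succ i$ and $A(j,l)\ge\max\{A(j,i),A(i,l)\}$ for $j\succ i\succ l$. The class $\mathcal P_n$ of *preference games* is the convex hull of the strongly transitive games.

With $A(j,i)=2\Pr(j\text{ is preferred to }i)-1$, the class $\mathcal P_n$ contains rankings, Bradley–Terry and Thurstone models, and all population mixtures of these. Such mixtures may be cyclic.

## 4. Algorithm

We first describe the two existing approaches. We then give an algorithm for a general dictionary of games, and finally choose the dictionary.

### 4.1 Copying and Copycat

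Skew-symmetry gives $x^\top Ax=0$, and hence
$$y^\top Ax=(y-x)^\top Ax\le\|y-x\|_1. \tag{1}$$
Playing $x_t=y_{t-1}$ therefore loses at most $2M$ against a sequence of variation $M$. This can be linear in $T$, as when the opponent cycles through rock, paper and scissors. The copycat strategy corrects the imbalances that accumulate along such cycles, but its guarantee grows with $T$ whatever the variation.

### 4.2 Optimistic Copycat

The algorithm uses a forecast $\hat y_t\in\Delta_n$ of the next move and a finite list $\mathcal D$ of games. Each $B\in\mathcal D$ has a rate $\eta_B\in(0,1/4]$ and a prior weight $p_B>0$, with $\sum_Bp_B\le1$. Define
$$F_B(x,y,\hat y)=\exp\!\big(\eta_B\,y^\top Bx-\eta_B^2\|y-\hat y\|_1^2\big),\qquad
F_\circ(x,y,\hat y)=\exp\!\Big(\tfrac14\|y-x\|_1-\tfrac34\|y-\hat y\|_1\Big).$$
The factor $F_B$ tracks the loss that the learner would suffer if the game were $B$. The extra factor $F_\circ$ keeps the learner nearly as close to the opponent as the forecast is.

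> **Algorithm 1 (Optimistic Copycat).** Set $w_1(B)=p_B/2$ for $B\in\mathcal D$ and $w_1(\circ)=1/2$. For $t=1,2,\dots$:
>
> 1. Play $\displaystyle x_t\in\arg\min_{x\in\Delta_n}\max_{y\in\Delta_n}\sum_{B\in\mathcal D\cup\{\circ\}}w_t(B)\,F_B(x,y,\hat y_t)$.
> 2. Observe $y_t$, and set $w_{t+1}(B)=w_t(B)\,F_B(x_t,y_t,\hat y_t)$ for all $B\in\mathcal D\cup\{\circ\}$.

**Theorem 4.1.** *Let $h_B=\ln(2/p_B)$. For every sequence, every $T$ and every $B\in\mathcal D$,*
$$\mathrm{Loss}_T(B)\le\frac{h_B}{\eta_B}+\eta_B\sum_{t=1}^T\|y_t-\hat y_t\|_1^2 .$$
*Moreover, every game $A$ satisfies $\mathrm{Loss}_T(A)\le3+3\sum_{t=1}^T\|y_t-\hat y_t\|_1$.*

The proof is in Appendix A.1. If the law of $y_t$ were announced, the learner could play its mean and tie in all games at once. Only the forecast error would then affect the weights. The minimax theorem removes the need for the announcement.

### 4.3 One Dictionary for Both Finite Classes

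A *cut game* is a matrix $(uv^\top-vu^\top)/2$ with $u,v\in\{\pm1\}^n$. A *staircase game* is specified by a permutation $\pi$ and integer thresholds $0\le t_j<\pi(j)$. It has $B(j,i)=-B(i,j)=1$ when $\pi(i)\le t_j$, and zeros elsewhere. There are at most $4^n$ cut games and at most $n^{2n}$ staircase games.

Give each cut game the weight $4^{-n}/2$ and each staircase game the weight $n^{-2n}/2$. Use the forecast $\hat y_t=y_{t-1}$, with $\hat y_1$ arbitrary, and the rates $\eta_B=\min\{1/4,\sqrt{h_B/(4M)}\}$.

**Theorem 4.2.** *With these choices, against every sequence of variation at most $M$, every game $A$ satisfies*
$$\mathrm{Loss}_T(A)\le\min\Big\{9M,\ 46\sqrt{n\,\operatorname{rank}(A)\,M}\Big\}.$$
*If $A\in\mathcal P_n$, then also $\mathrm{Loss}_T(A)\le32\sqrt{Mn\ln n}$.*

The proof is in Appendix A.2. Taking $M=T$ covers all opponents.

Theorem 4.1 gives more when visible mixed strategies move in small steps. Take $\eta_B=1/4$ and fix $n$. Steps of size $O(t^{-1/2})$ then cost $O(\log T)$ in total, while both approaches of Section 4.1 guarantee only $O(\sqrt T)$. Square-summable steps give an average loss of $O(1/T)$.

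## 5. Lower Bounds

### 5.1 Main Result

**Theorem 5.1.** *There is a universal constant $c>0$ such that for all $n\ge3$, $2\le r\le n$ and $T\ge1$,*
$$V(\mathcal R_n,T)\ge c\min\big\{T,\sqrt{Tn\ln n}\big\},\qquad
V(\mathcal L_{n,r},T)\ge c\min\Big\{\frac{T}{\log_r n},\sqrt{nrT}\Big\}.$$

Together with Theorem 4.2, this determines the minimax loss.

**Corollary 5.2.** *Both $V(\mathcal A,M)$ and $V^{\rm var}(\mathcal A,M)$ are within universal constant factors of*

- *$\min\{M,\sqrt{Mn\ln n}\}$, if $\mathcal R_n\subseteq\overline{\operatorname{conv}}\,\mathcal A\subseteq\mathcal P_n$;*
- *$\sqrt{nrM}$, if $\mathcal A=\mathcal L_{n,r}$ and $M\ge nr(\log_r n)^2$.*

The first case includes Bradley–Terry games with unrestricted scores, since rankings are limits of them. For $r\ge n^{\Omega(1)}$, the bounds for rank $r$ match at every horizon.

Strong transitivity cannot be weakened to the existence of an order with $A(j,i)\ge0$ for $j\succ i$. Every game is the sum of two such games, for opposite orders, so that class is as hard as the class of all games up to a factor of two.

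### 5.2 Ladders of Three-Action Games

The opponent plays in phases. Each phase uses three actions whose payoffs depend on a fresh hidden sign, and every other action is punished during that phase.

**Definition 5.3 (Ladder).** Let $\rho_1,\sigma_1,\dots,\rho_D,\sigma_D$ be independent finite-valued random variables, with each $\sigma_s$ uniform on $\{\pm1\}$. Write $H_s=(\rho_1,\sigma_1,\dots,\sigma_{s-1},\rho_s)$. Let $A$ be a real skew-symmetric matrix determined by these variables. We call $A$ a *ladder of length $D$ and margin $\mu\in(0,1]$* if, for each $s$, the value of $H_s$ determines distinct actions $a_s,b_s,c_s$ with the following properties.

**(L1)** $A(b_s,a_s)=\sigma_s+1$, $\ A(c_s,a_s)=\sigma_s-1$ and $A(c_s,b_s)=2$.

**(L2)** For every $i\notin\{a_s,b_s,c_s\}$, every $z\in\{b_s,c_s\}$ and all $\sigma,\sigma'\in\{\pm1\}$,
$$\mathbb E[A(a_s,i)\mid H_s,\sigma_s=\sigma]+\mathbb E[A(z,i)\mid H_s,\sigma_s=\sigma']\ge\mu .$$

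**Lemma 5.4.** *If a ladder of length $D$ and margin $\mu$ always lies in $\Lambda\cdot\operatorname{conv}\mathcal A$, then*
$$V(\mathcal A,T)\ge\frac1{8\Lambda}\min\{\mu T,\sqrt{DT}\}.$$

The proof is in Appendix B.1. Disjoint triples would give only $D\le n/3$, so actions must be reused. In Appendix B.2, each *anchor* action is combined in turn with many pairs of *item* actions. Later items beat earlier ones, which stops the learner from staying behind. The anchor beats every item off its own hidden path, which stops the learner from jumping ahead.

Within the convex hull of rankings, a path can follow a binary search, giving $D\asymp n\log n$. Within the convex hull of rank-$r$ games we obtain $D\asymp nr$. Appendix B.3 verifies both claims.

## 6. Discussion

We compare the rates with those available under payoff feedback, and then give two extensions.

### 6.1 Comparison with Payoff Feedback

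A learner that sees its own payoffs can run a bandit algorithm and lose $O(\sqrt{nT})$ (Audibert and Bubeck, 2009). For large $T$, the best guarantee without payoffs exceeds this one by a factor of order $\sqrt n$ in general games and $\sqrt r$ in games of rank $r$. In preference games the factor is only $\sqrt{\log n}$, and it cannot be removed.

### 6.2 Extension to Continuous Actions

Let $\mathrm{Lip}_k$ be the class of skew-symmetric functions $A:[0,1]^k\times[0,1]^k\to[-1,1]$ that are $1$-Lipschitz in each argument for the $\ell_\infty$ norm. The learner chooses distributions on the cube, the opponent chooses points, and $V$ is defined as before.

**Theorem 6.1.** *For each $k\ge2$, $\ V(\mathrm{Lip}_k,T)=\Theta_k\big(T^{1-1/(2k)}\big)$.*

The proof is in Appendix C.1.

### 6.3 Extension to Known Rules with Unknown Labels

Fix a known skew-symmetric function $f:Z\times Z\to[-1,1]$ on any set $Z$. Let $\mathcal A_{f,n}$ consist of the games $A(j,i)=f(z_j,z_i)$, where $z_1,\dots,z_n\in Z$ are unknown and need not be distinct.

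**Theorem 6.2.** *If $f(z,z')=\psi(z)-\psi(z')$ for some function $\psi$, then $V(\mathcal A_{f,n},T)\le1$. Otherwise there is $c_f>0$ such that, for all $n\ge3$ and $T\ge1$,*
$$V(\mathcal A_{f,n},T)\ge c_f\min\{T/\ln n,\sqrt{nT}\}.$$

The proof is in Appendix C.2.

## 7. Conclusion and Future Work

We have determined the minimax loss without payoff feedback in preference, low-rank and Lipschitz games. In the finite classes, the loss is governed by the variation of the opponent's play rather than by the horizon. Two limitations remain. For $T<nr(\log_rn)^2$, our bounds for rank $r$ can differ by a factor of order $\log_r n$. Also, our dictionaries have exponential size, and we do not know whether the rate $\sqrt{Mn\log n}$ can be attained in polynomial time.

## A. Proofs for Section 4

### A.1 Proof for Theorem 4.1

Fix $\hat y\in\Delta_n$. Let $y$ be a finitely supported random element of $\Delta_n$ with mean $\bar y$. We claim that
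$$\mathbb E\,F_B(\bar y,y,\hat y)\le1\qquad\text{for all }B\in\mathcal D\cup\{\circ\}. \tag{2}$$

For $B\in\mathcal D$, put $Y=\eta_B(y-\hat y)^\top B\bar y$. Then $|Y|\le\eta_B\|y-\hat y\|_1\le1/2$. Since $\bar y^\top B\bar y=0$, we have $\eta_B\,y^\top B\bar y=Y-\mathbb EY$. The inequality $e^{z-z^2}\le1+z$, valid for $z\ge-1/2$, gives
$$\mathbb E F_B\le e^{-\mathbb EY}\,\mathbb E e^{Y-Y^2}\le e^{-\mathbb EY}(1+\mathbb EY)\le1 .$$

For $B=\circ$, put $R=\|y-\hat y\|_1\in[0,2]$. Then $\|y-\bar y\|_1\le R+\mathbb ER$. The inequality $e^{-z}\le1-z/2$ on $[0,1]$ gives
$$\mathbb EF_\circ\le e^{\mathbb ER/4}\,\mathbb Ee^{-R/2}\le e^{\mathbb ER/4}(1-\mathbb ER/4)\le1 .$$
This proves (2).

Let $\Phi_t=\sum_Bw_t(B)$ and $G(x,y)=\sum_Bw_t(B)F_B(x,y,\hat y_t)$, where both sums include $\circ$. The function $G$ is continuous, and it is convex in $x$. For any finite $S\subset\Delta_n$, the minimax theorem and (2) yield
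$$\min_x\max_{y\in S}G(x,y)=\max_{\nu\in\Delta(S)}\min_x\mathbb E_{y\sim\nu}G(x,y)\le\Phi_t .$$
So the compact sets $\{x:G(x,y)\le\Phi_t\}$, indexed by $y\in\Delta_n$, have the finite intersection property and share a point. The choice of $x_t$ then ensures $\Phi_{t+1}=G(x_t,y_t)\le\Phi_t$.

Since $\Phi_1\le1$, every weight stays at most $1$. Taking logarithms in $w_{T+1}(B)\le1$ gives the first assertion. Taking logarithms in $w_{T+1}(\circ)\le1$ gives
$$\sum_t\|y_t-x_t\|_1\le4\ln2+3\sum_t\|y_t-\hat y_t\|_1,$$
and the second assertion follows from (1). ∎

### A.2 Proof for Theorem 4.2

The forecast satisfies $\sum_t\|y_t-\hat y_t\|_1\le2M$ and $\sum_t\|y_t-\hat y_t\|_1^2\le4M$. By Theorem 4.1, the loss in every game is at most $3+6M\le9M$.

If $h_B\le M/4$, the same theorem gives $\mathrm{Loss}_T(B)\le4\sqrt{h_BM}$. Otherwise $9M\le18\sqrt{h_BM}$. Hence, for any dictionary used with this forecast and these rates,
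$$\mathrm{Loss}_T(B)\le18\sqrt{h_BM}\qquad\text{for all }B\in\mathcal D. \tag{3}$$

**Low rank.** We use two standard facts, as in the analysis of max-norm matrix classes by Srebro and Shraibman (2005).

1. A matrix of rank $r$ with entries in $[-1,1]$ can be written as $\sqrt r\,(\langle\alpha_j,\beta_i\rangle)_{j,i}$ with Euclidean vectors of norm at most $1$. This is a consequence of John's theorem (Linial et al., 2007).
2. Every such matrix $(\langle\alpha_j,\beta_i\rangle)_{j,i}$ lies in $K_G\operatorname{conv}\{uv^\top:u,v\in\{\pm1\}^n\}$. This is the dual form of Grothendieck's inequality, and $K_G<1.79$ (Krivine, 1979).

Since $A=(A-A^\top)/2$, these facts imply
$$\mathcal L_{n,r}\subseteq K_G\sqrt r\cdot\operatorname{conv}\{\text{cut games}\}. \tag{4}$$
A cut game has $h_B=(n+1)\ln4\le2n$. By (3), (4) and linearity, the loss is at most $18K_G\sqrt{2nrM}\le46\sqrt{nrM}$.

**Preference games.** Let $A$ be strongly transitive. For $s\in[0,1]$ and $j\succ i$, set $B_s(j,i)=-B_s(i,j)=\mathbf 1[A(j,i)>s]$, with zeros on the diagonal. For each $j$, the set $\{i\prec j:A(j,i)>s\}$ is a bottom segment of the order, so $B_s$ is a staircase game. Also $A=\int_0^1B_s\,ds$. Thus $\mathcal P_n$ lies in the convex hull of the staircase games. These have $h_B=\ln4+2n\ln n\le3n\ln n$, and (3) gives the bound because $18\sqrt3\le32$. ∎

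## B. Proofs for Section 5

### B.1 Proof for Lemma 5.4

Fix a learner, and let $K=\lceil\sqrt{T/D}\,\rceil$ and $h=1/K$.

**The opponent.** We generate the matrix and the opponent's actions $j_1,j_2,\dots$ jointly, in $D$ phases. Phase $s$ starts by drawing $\rho_s$ and setting $W=0$. In each round of the phase, with $\theta=W/K$, the opponent plays
$$a_s\ \text{ with probability }\tfrac12,\qquad b_s\ \text{ with probability }\tfrac{1-\theta}4,\qquad c_s\ \text{ with probability }\tfrac{1+\theta}4 .$$
Then $W$ decreases by one if $a_s$ was played, and increases by one otherwise. The phase ends when $|W|=K$, and we set $\sigma_s=W/K$.

Within each phase, $W$ is a simple symmetric random walk independent of everything drawn earlier. So the variables $\rho_s,\sigma_s$ have the joint law in Definition 5.3. The last phase ends at an almost surely finite time $\tau$, which may exceed $T$. After time $\tau$ the matrix $A$ is determined, and the opponent samples from a maximin strategy of $A$. Those rounds have nonnegative expected loss, because a skew-symmetric matrix has value zero.

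This experiment does not depend on the learner, so it can be carried out before play begins.

**The loss in one round.** Consider a round $t\le\tau$ in phase $s$. Condition on everything generated before $j_t$, including $\rho_s$. This fixes $x_t$, $H_s$ and $\theta$.

Now condition also on $j_t$. By optional stopping, $\sigma_s$ has mean $\theta-h$ if $j_t=a_s$ and mean $\theta+h$ otherwise. The variables of later phases keep their original law and remain independent of $\sigma_s$.

Let $\Gamma(i)$ be the expectation of $A(j_t,i)$ given everything generated before $j_t$. By (L1),
$$\begin{aligned}
\Gamma(a_s)&=\tfrac{1-\theta}4(\theta+h+1)+\tfrac{1+\theta}4(\theta+h-1)=\tfrac h2,\\
\Gamma(b_s)&=-\tfrac12(\theta-h+1)+\tfrac{1+\theta}4\cdot2=\tfrac h2,\\
\Gamma(c_s)&=-\tfrac12(\theta-h-1)-\tfrac{1-\theta}4\cdot2=\tfrac h2 .
\end{aligned}$$
For any other action $i$, (L2) gives
$$\Gamma(i)\ge\tfrac12\min_\sigma\mathbb E[A(a_s,i)\mid H_s,\sigma_s=\sigma]+\tfrac12\min_{z\in\{b_s,c_s\},\,\sigma'}\mathbb E[A(z,i)\mid H_s,\sigma_s=\sigma']\ge\tfrac\mu2 .$$
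Whatever $x_t$ is, the round therefore costs at least $\frac12\min\{h,\mu\}$ in expectation.

**The number of such rounds.** Let $X_t$ be $K^2$ times the number of phases completed by the end of round $t$, plus $W^2$ for an unfinished phase. In each round $t\le\tau$, the increment of $X_t$ has conditional mean $1$. After $\tau$ the process is constant. Hence $\mathbb EX_T=\mathbb E\min\{\tau,T\}$.

On the event $\tau\le T$ we have $X_T=DK^2\ge T$. So $\mathbb E\min\{\tau,T\}$ is at least $T\Pr(\tau\le T)$. It is also at least $T\Pr(\tau>T)$, and thus at least $T/2$.

Since $h\ge\frac12\min\{1,\sqrt{D/T}\}$ and $\mu\le1$, we obtain
$$\mathbb E\,\mathrm{Loss}_T(A)\ge\frac T4\min\{h,\mu\}\ge\frac18\min\{\mu T,\sqrt{DT}\}.$$
Some realization of $(A,j_1,\dots,j_T)$ has at least this loss. As $A/\Lambda\in\operatorname{conv}\mathcal A$, some game in $\mathcal A$ has at least a $1/\Lambda$ fraction of it against the same sequence. ∎

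### B.2 Two Ladders

Fix integers $m,L\ge1$. For $u\in[m]$ and $\ell\in[L]$, draw independent uniform signs $e_u$, $\xi_{u,\ell}$ and $\sigma_{u,\ell}$. The phases are the pairs $(u,\ell)$ in lexicographic order. Set $\rho_{u,1}=(e_u,\xi_{u,1})$, and $\rho_{u,\ell}=\xi_{u,\ell}$ for $\ell>1$.

There are disjoint sets of *nodes* $N_1,\dots,N_L$, and $\ell(v)$ denotes the level of node $v$. Each $u$ has a path of nodes $v_{u,\ell}\in N_\ell$. We use two versions.

- **Flat:** $N_\ell=\{\ell\}\times\{\pm1\}$ and $v_{u,\ell}=(\ell,\xi_{u,\ell})$.
- **Tree:** $N_\ell=\{\pm1\}^{2\ell-1}$ and $v_{u,\ell}=(\xi_{u,1},\sigma_{u,1},\dots,\sigma_{u,\ell-1},\xi_{u,\ell})$.

The actions are the *anchors* $(u,e)\in[m]\times\{\pm1\}$ and the *items* $(v,\delta)$, where $v$ is a node and $\delta\in\{\pm1\}$.

Let $\zeta(v,u)\in[-1,1]$ be any function of the random signs such that $\zeta(v_{u,\ell},u)=\sigma_{u,\ell}$. In the flat version take $\zeta(v,u)=\sigma_{u,\ell(v)}$. For the tree version we choose $\zeta$ in Appendix B.3. Define a skew-symmetric matrix by
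$$\begin{aligned}
A\big((u,e),(u',e')\big)&=23\operatorname{sgn}(u-u')+92\big(\mathbf 1[e=e_u]-\mathbf 1[e'=e_{u'}]\big),\\
A\big((v,\delta),(v',\delta')\big)&=5\operatorname{sgn}\big(\ell(v)-\ell(v')\big)+\delta'-\delta,\\
A\big((v,\delta),(u,e)\big)&=\delta+\zeta(v,u)-20\cdot\mathbf 1[v\ne v_{u,\ell(v)}].
\end{aligned} \tag{5}$$
All entries have absolute value at most $115$.

**Lemma B.1.** *In both versions, $A$ is a ladder of length $mL$ and margin $1$.*

*Proof.* In phase $(u,\ell)$ take $a=(u,e_u)$, $b=(v_{u,\ell},+1)$ and $c=(v_{u,\ell},-1)$. These actions are determined by $H_{u,\ell}$, and (L1) follows from (5).

For (L2), fix $z\in\{b,c\}$ and an action $i$ outside the triple. All probabilities and means below are conditional on $H_{u,\ell}$ and on either value of $\sigma_{u,\ell}$.

Suppose $i$ is an item at a node $v'\ne v_{u,\ell}$ of level $\ell'$. Then
$$A(a,i)\ge20\cdot\mathbf 1[v'\ne v_{u,\ell'}]-2,\qquad A(z,i)\ge5\operatorname{sgn}(\ell-\ell')-2 .$$

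- If $\ell'<\ell$, the sum in (L2) is at least $-2+3=1$.
- If $\ell'=\ell$, it is at least $18-2=16$.
- If $\ell'>\ell$, then $\xi_{u,\ell'}$ is still uniform, so $v'\ne v_{u,\ell'}$ with probability at least $1/2$. The sum is at least $8-7=1$.

Suppose instead that $i=(u',e')$ is an anchor other than $a$. Then $A(z,i)\ge-22$ and
$$A(a,i)=23\operatorname{sgn}(u-u')+92\cdot\mathbf 1[e'\ne e_{u'}].$$
This is at least $23$ if $u'<u$, equals $92$ if $u'=u$, and has mean $-23+46=23$ if $u'>u$. In each case the sum in (L2) is at least $1$. ∎

### B.3 Proof for Theorem 5.1

Write $\mathcal C=\operatorname{conv}\mathcal R_n$. Reversing a ranking negates its game, so $\mathcal C=-\mathcal C$. We need two observations.

**(F1)** *For any set $U$ of actions and any score $\psi:U\to\mathbb R$, the game equal to $\operatorname{sgn}(\psi(j)-\psi(i))$ on $U\times U$ and to zero elsewhere lies in $\mathcal C$.*

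Indeed, rank $U$ by $\psi$ with uniformly random tie-breaking, rank its complement uniformly at random, and put $U$ above or below the complement with equal probability. The stated game is the expectation of this ranking game.

**(F2)** *For any $B\in\mathcal L_{n,r}$ and any partition of the actions, the block-diagonal part of $B$ lies in $\operatorname{conv}\mathcal L_{n,r}$.*

Indeed, it equals $\mathbb E[SBS]$, where $S$ is diagonal with one independent uniform sign per block.

**Padding and small $n$.** It suffices to construct ladders on at most $n$ actions. Additional actions can be made clones of an existing one, and a learner's mass on the clones can be moved to the original without changing its loss. Cloning preserves rank, and by (F1) it preserves membership in the convex hull of rankings.

For $3\le n<12$, use the three actions of (L1) alone. They form a ladder with $D=\mu=1$. Half of its matrix is a game of rank at most $2$, and a quarter of it lies in the convex hull of rankings, by (F1) with $|U|=2$. Lemma 5.4 gives both bounds for these $n$. Assume from now on that $n\ge12$.

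**Rankings.** Use the tree version with $m=\lfloor n/4\rfloor$ and $L=\lfloor\log_4(n/3)\rfloor\ge1$. It has $2m+\frac43(4^L-1)\le n$ actions and length $D=mL=\Omega(n\ln n)$.

To a sign string $v$ of length $d$, associate the open interval with center $\gamma_v=\sum_{i\le d}v_i2^{-i}$ and endpoints $\gamma_v^\pm=\gamma_v\pm2^{-d}$. Let $t_u$ be the center associated with the string $(\xi_{u,1},\sigma_{u,1},\dots,\xi_{u,L},\sigma_{u,L})$. It is an odd multiple of $2^{-2L}$, so it is neither the center nor an endpoint of any node's interval. It lies in the interval of a node $v$ exactly when $v$ is on the path of $u$.

Set $\zeta(v,u)=\operatorname{sgn}(t_u-\gamma_v)$. This equals $\sigma_{u,\ell}$ at $v=v_{u,\ell}$, as required. Also,
$$\mathbf 1[v\ne v_{u,\ell(v)}]=1-\tfrac12\operatorname{sgn}(t_u-\gamma_v^-)+\tfrac12\operatorname{sgn}(t_u-\gamma_v^+). \tag{6}$$

We now express (5) through rankings. By (F1), the anchor–anchor block lies in $115\,\mathcal C$ and the item–item block lies in $7\,\mathcal C$.

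For any score $\psi$ on all actions, consider the game equal to $\operatorname{sgn}(\psi(j)-\psi(i))$ on pairs of one item and one anchor, and to zero elsewhere. It lies in $3\,\mathcal C$: apply (F1) to all actions, then subtract the two diagonal blocks. The terms $\delta$ and $\zeta$ in (5), and the two sign terms in (6), have this form. The constant term in (6) gives a game in $\mathcal C$, by scoring items $1$ and anchors $0$.

The item–anchor part therefore lies in $(3+3+20\cdot4)\,\mathcal C$, and so $A\in208\,\mathcal C$. Lemmas B.1 and 5.4 give the first bound.

**Low rank.** Put
$$q=\min\{\lfloor r/2\rfloor,\lfloor n/12\rfloor\},\qquad g=\lfloor n/(12q)\rfloor,\qquad d=\lceil\log_rn\rceil,\qquad\lambda=\frac1{d+4}.$$
Then $q\ge r/24$ and $g\ge n/(24q)$.

Let $A_1,\dots,A_g$ be independent flat ladders with $m=L=q$, each on $6q$ actions. Let $\chi_1,\dots,\chi_g$ be further independent uniform signs. On the $12gq\le n$ actions $(\beta,\chi,i)\in[g]\times\{\pm1\}\times[6q]$, define
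$$\begin{aligned}
A\big((\beta,\chi,i),(\beta',\chi',i')\big)={}&\mathbf 1[(\beta,\chi)=(\beta',\chi')]\,A_\beta(i,i')+\lambda\operatorname{sgn}(\beta-\beta')\\
&+4\lambda\big(\mathbf 1[\chi=\chi_\beta]-\mathbf 1[\chi'=\chi_{\beta'}]\big).
\end{aligned} \tag{7}$$
Run the phases of $A_1,\dots,A_g$ in order. Include $\chi_\beta$ in the first $\rho$-variable of $A_\beta$, and place the triples of $A_\beta$ in the block $(\beta,\chi_\beta)$.

Inside that block $A$ equals $A_\beta$, so (L1) holds, and (L2) holds there with margin $1$. Now consider what an action of that block wins against an action of another block $(\beta',\chi')$. The amount is at least $\lambda$ if $\beta'<\beta$, equals $4\lambda$ if $\beta'=\beta$, and has conditional mean $-\lambda+2\lambda=\lambda$ if $\beta'>\beta$. So $A$ is a ladder of margin $2\lambda\ge1/(3\log_rn)$ and length $D=gq^2\ge nr/576$.

It remains to place (7) in a constant multiple of $\mathcal K=\operatorname{conv}\mathcal L_{n,r}$.

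*First term.* Split $[6q]$ into six sets $J$ of size $q$. Let $E_J$ be the matrix on all actions with entries $A_\beta(i,i')\mathbf 1[i'\in J]/115$. Its columns depend only on $i'$, so its rank is at most $q$. Hence $(E_J-E_J^\top)/2$ is a game of rank at most $2q\le r$. The block-diagonal parts of these six games sum to the first term divided by $115$. By (F2), the first term lies in $690\,\mathcal K$.

*Second term.* Write $\beta-1$ with $d$ digits in base $r$, most significant first, and call them $\beta_{(1)},\dots,\beta_{(d)}$. Then
$$\operatorname{sgn}(\beta-\beta')=\sum_{l=1}^d\mathbf 1[\text{the first }l-1\text{ digits agree}]\ \operatorname{sgn}\big(\beta_{(l)}-\beta'_{(l)}\big).$$
Each summand is the block-diagonal part of a game with at most $r$ distinct columns. By (F2), the second term lies in $\lambda d\,\mathcal K$.

*Third term.* This is $4\lambda$ times a game of rank at most $2$.

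Since $\lambda(d+4)=1$, we conclude that $A\in691\,\mathcal K$. Lemma 5.4 gives the second bound. ∎

## C. Proofs for Section 6

### C.1 Proof for Theorem 6.1

**Upper bound.** A class of uniformly bounded, uniformly Lipschitz functions on $[0,1]^{2k}$ has $\epsilon$-nets in the supremum norm of logarithmic size $O_k(\epsilon^{-2k})$ (Kolmogorov and Tikhomirov, 1959). Choose $2^{-\ell}$-nets $\mathcal N_\ell\subset\mathrm{Lip}_k$ with $\mathcal N_0=\{0\}$ and $\ln|\mathcal N_\ell|=O_k(4^{k\ell})$. Let $J\ge0$ be the largest integer with $4^{kJ}\le T$.

The learner plays on the grid of mesh $1/T$ and rounds the opponent's actions to this grid. Rounding changes the total loss by at most $1$.

For $1\le\ell\le J$, include in the dictionary the restriction to the grid of every function $(A'-A'')/(3\cdot2^{-\ell})$ that has $A'\in\mathcal N_\ell$, $A''\in\mathcal N_{\ell-1}$ and supremum norm at most $1$. Give it the weight $2^{-\ell}/(|\mathcal N_\ell||\mathcal N_{\ell-1}|)$, so that $h_B=O_k(4^{k\ell})$. Run Algorithm 1 with the forecast and rates of Section 4.3, taking $M=T$.

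Given $A\in\mathrm{Lip}_k$, choose $A_\ell\in\mathcal N_\ell$ within $2^{-\ell}$ of $A$. Then $\|A_\ell-A_{\ell-1}\|_\infty\le3\cdot2^{-\ell}$ and $A=(A-A_J)+\sum_{\ell=1}^J(A_\ell-A_{\ell-1})$. By (3) and linearity,
$$\mathrm{Loss}_T(A)\le1+2^{-J}T+O_k\Big(\sqrt T\sum_{\ell=1}^J2^{(k-1)\ell}\Big)=O_k\big(T^{1-1/(2k)}\big).$$

**Lower bound.** Let $q=\lceil T^{1/(2k)}\rceil$. The grid of mesh $1/q$ has $n=(q+1)^k\ge\max\{4,\sqrt T\}$ points.

For $z\in[0,1]^k$, let $\phi(z)\in\Delta_n$ be the law obtained by rounding each coordinate, independently and without bias, to its neighboring grid values. Then $\phi$ maps grid points to point masses, and $\|\phi(z)-\phi(z')\|_1\le2kq\|z-z'\|_\infty$. So for every game $B$ on the grid, the function
$$A(z,z')=\frac{\phi(z)^\top B\,\phi(z')}{2kq}$$
belongs to $\mathrm{Lip}_k$.

A learner on the cube induces a learner on the grid by averaging $\phi$. Against grid moves, the induced learner's loss in $B$ is $2kq$ times the original learner's loss in $A$. Theorem 5.1 with $r=n$ now gives
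$$V(\mathrm{Lip}_k,T)\ge\frac{c\min\{T,n\sqrt T\}}{2kq}=\frac{cT}{2kq}\ge\frac c{4k}\,T^{1-1/(2k)}.\qquad∎$$

### C.2 Proof for Theorem 6.2

Suppose $f(z,z')=\psi(z)-\psi(z')$. The learner starts with any action $j_0$ and then repeats the opponent's previous action. Its loss telescopes to $f(z_{j_T},z_{j_0})\le1$.

Otherwise there are $o_0,o_1,o_2\in Z$ with
$$\kappa=f(o_1,o_0)+f(o_2,o_1)+f(o_0,o_2)\ne0.$$
Indeed, if all such sums vanished, then $\psi=f(\cdot,o)$ would represent $f$ for any fixed $o$. Exchanging $o_1$ and $o_2$ if necessary, assume $\kappa>0$.

Let $\omega=e^{2\pi\mathrm i/3}$, and let $s$ be uniform on $\mathbb Z_3$. For all $a,b\in\mathbb Z_3$,
$$\mathbb E\,f(o_{a+s},o_{b+s})=\frac{2\kappa}{3\sqrt3}\operatorname{Im}\big(\omega^a\,\overline{\omega^b}\big).$$

Fix $u,v\in\{\pm1\}^n$. The triangle with vertices $1,\omega,\omega^2$ contains the disc of radius $1/2$ about the origin, and $\sqrt2/3<1/2$. We can therefore draw $a_1,\dots,a_n\in\mathbb Z_3$, independently of each other and of $s$, with $\mathbb E\,\omega^{a_j}=(v_j+\mathrm iu_j)/3$. Setting $z_j=o_{a_j+s}$ gives a random game in $\mathcal A_{f,n}$ with mean
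$$\frac{4\kappa}{27\sqrt3}\cdot\frac{uv^\top-vu^\top}2 .$$

Thus every cut game lies in $O(1/\kappa)\cdot\operatorname{conv}\mathcal A_{f,n}$. By (4), so does every game in $\mathcal L_{n,2}$. The claim follows from Theorem 5.1 with $r=2$. ∎
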